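# An Osgood threshold for safe reinforcement learning control without a backup controller

Claude

*Autonomous unpublished manuscript*

**Abstract**— This paper determines how regular the boundary of a constraint set must be for safe learning to be possible without a backup controller. We consider control-affine systems with unknown Lipschitz drift and input matrix, a closed convex input set, and exact state measurements. The boundary of the compact constraint set is locally a graph with concave modulus of continuity $\omega$. If $\int_0 d\rho/\omega(\rho)=\infty$, we construct a supervisor that keeps the state of any bounded learning policy in the interior of the set, provided only that the set is controlled invariant with bounded inputs. The supervisor uses no model, and needs no rank, relative degree or strict inward-pointing condition. For compact input sets, controlled invariance is also necessary. The integral condition is sharp. For every modulus that violates it, we construct a set in $\mathbb R^4$ and a family of systems with a common, known input matrix. Each system can be kept in the interior when its drift is known, but every causal controller reaches the boundary for one of them. Thus log-Lipschitz boundaries always suffice, while Hölder boundaries of any exponent below one do not.

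## I. INTRODUCTION

A reinforcement learning (RL) controller has to act before it has learned, and its early actions may violate state constraints. A common remedy is to hand control to a backup policy that is known to be safe. Designing that policy, however, takes much of the knowledge that learning was meant to supply.

Bandyopadhyay and Bhasin [1] removed the backup policy from the actor-critic-identifier architecture [2] by adding the gradient of a barrier Lyapunov function (BLF) to the actor. Their safety theorem [1, Thm. 1] covers an unknown drift and unconstrained inputs. It requires a known input matrix $g$, and its proof requires $gR^{-1}g^T$ to be positive definite, so there must be at least as many inputs as states. Actuation constraints are left as future work. A state-dependent multiplier was later introduced in [3].

A related line of work uses safeguarding controllers. Cohen and Belta [4] assume a smooth constraint whose derivative along the known input directions is nonzero near the boundary, and they remark that this can be relaxed for a valid control barrier function. Constraints of higher relative degree are treated in [5], [6]. Barrier designs derived from funnel control [7], [8] need neither the drift nor the input matrix. They apply to systems in normal form with a sign-definite input gain and stable internal dynamics.

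Nonsmooth control theory supplies other tools. Extremal, or proximal, aiming [10], [11] does not use the drift and applies to any controlled invariant closed set. In sampled form, however, it keeps the state only near the set. Feedback that enters the interior is constructed in [12] from known dynamics under a strict tangentiality condition. The converse barrier theorems of [9] also work with a given model.

In this paper we ask when the mere existence of safe inputs is enough for a controller that knows nothing about them. The answer depends on the modulus of continuity $\omega$ of the boundary, through Osgood's condition

$$\int_0^1\frac{d\rho}{\omega(\rho)}=\infty. \tag{1}$$

*Contributions:* First, under (1), we prove safety for every Lipschitz control-affine system whose constraint set is controlled invariant with bounded inputs (Theorem 1). Compared with [1, Thm. 1], the rank condition is removed, $g$ may be unknown, and convex actuation constraints are enforced. Second, for every modulus violating (1), we exhibit a set on which no causal controller has this property, even if $g$ is known and randomization is allowed (Theorem 2). Third, we show that the continuous control law of [1] has to be replaced by a switching one, already for a polygon (Example 1).

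Several ingredients are borrowed. Aiming along a proximal normal comes from [10], [11]. Inward translation of a constraint set is used in [13], and smooth fields of inward directions on rough domains are constructed in [14]. Estimating local dynamics from short probes follows [15], and minimizing a Lagrangian with a constant multiplier follows [1]. To our knowledge, the threshold (1) and the matching impossibility result are new.

*Notations:* The Euclidean norm is $\|\cdot\|$ and the closed unit ball is $\mathbb B$. For a fixed positive-definite matrix $R$, we write $\|u\|_R^2=u^TRu$. We set $t_+=\max\{t,0\}$ and $d(x)=\operatorname{dist}(x,\partial\mathcal C)$.

## II. PRELIMINARIES

Consider the system

$$\dot x=F(x,u)\triangleq f(x)+g(x)u,\qquad u\in U\subset\mathbb R^m, \tag{2}$$

and a nonempty compact constraint set $\mathcal C\subset\mathbb R^n$. A trajectory is *safe* if it is defined and lies in $\operatorname{Int}(\mathcal C)$ for all $t\ge0$. This is the property that BLF arguments establish.

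**Assumption 1.** The functions $f$ and $g$ are Lipschitz on $\mathcal C$. The set $U$ is nonempty, closed and convex. The state is measured exactly and continuously.

Neither $f$ and $g$ nor any bounds on them are available to the controller.

**Assumption 2.** The learning algorithm causally produces a bounded measurable signal $v(t)\in U$.

For example, $v$ may be the projection onto $U$ of an actor output whose weights are kept bounded, as in [1]. It may also contain exploration noise. No excitation or convergence is assumed.

**Definition 1.** A *modulus* is an increasing concave bijection $\omega:[0,1]\to[0,1]$. In particular, $\omega(\rho)\ge\rho$. The set $\mathcal C$ is *$\omega$-regular* if for each $z\in\mathcal C$ there are $w\in\mathbb R^n$ and $\varepsilon\in(0,1)$ such that

$$z'+\omega(\rho)w+\rho\mathbb B\subset\mathcal C\qquad\text{for all } z'\in\mathcal C\cap(z+\varepsilon\mathbb B),\ 0\le\rho\le\varepsilon. \tag{3}$$

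**Remark 1.** Equivalently, near each boundary point $\mathcal C$ is the epigraph of a function whose modulus of continuity is a multiple of $\omega$. Such an epigraph satisfies (3) with a long vertical vector $w$. Conversely, let (3) hold at $z\in\partial\mathcal C$. For small $\rho$, the open ball of radius $\rho$ about $z+\omega(\rho)w$ lies in $\mathcal C$, and the one about $z-\omega(\rho)w$ misses $\mathcal C$. Nearby lines parallel to $w$ therefore enter $\mathcal C$ once, and by (3) the height of entry has modulus $\|w\|\omega$.

The case $\omega(\rho)=\rho$ includes all convex bodies and all Lipschitz domains. Condition (1) also admits $\omega(\rho)=\rho\log(e/\rho)$, and hence certain cusps and nowhere differentiable boundaries. It fails for moduli that behave at zero like $\rho\log^\gamma(1/\rho)$ with $\gamma>1$, or like $\rho^\alpha$ with $\alpha<1$.

**Problem 1 (Safety without a backup controller).** Using only $\mathcal C$, $U$, $v$ and the measured state, produce a safe trajectory from every $x_0\in\operatorname{Int}(\mathcal C)$, and apply $v$ unchanged away from the boundary.

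### A. Controlled Invariance

A set $S\subset\mathcal C$ is *controlled invariant with bounded inputs* if there is $M<\infty$ such that, from each point of $S$, some measurable input with values in $U\cap M\mathbb B$ keeps the state in $S$ forever. For compact $U$ we simply say *controlled invariant*.

A unit vector $\nu$ is a *proximal normal* at $z\in\partial\mathcal C$ if $z$ is a nearest point of $\mathcal C$ to $z+t\nu$ for some $t>0$. In that case $\nu^T(x-z)\le\|x-z\|^2/(2t)$ for all $x\in\mathcal C$. For $\sigma\ge0$, consider the following condition.

**$(T_\sigma)$** There is $M<\infty$ such that, for every $z\in\partial\mathcal C$ and every proximal normal $\nu$ at $z$, some $u\in U\cap M\mathbb B$ satisfies $\nu^TF(z,u)\le-\sigma$.

The next lemma is the usual necessity argument for tangency conditions [11].

**Lemma 1.** Let Assumption 1 hold and let $\mathcal C$ be $\omega$-regular. If $\mathcal C$ or $\operatorname{Int}(\mathcal C)$ is controlled invariant with bounded inputs, then $(T_0)$ holds.

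*Proof.* Fix $z$ and $\nu$, and let $\mu$ be the minimum of $\nu^TF(z,u)$ over $U\cap M\mathbb B$. By (3), $\mathcal C$ is the closure of its interior. Hence there are trajectories $x_j$ in $\mathcal C$, with inputs in $U\cap M\mathbb B$, such that $e_j\triangleq\|x_j(0)-z\|\to0$. For a constant $K$,

$$t\mu-e_j-Kt(e_j+t)\le\nu^T(x_j(t)-z)\le K(e_j+t)^2.$$

Let $j\to\infty$, divide by $t$, and let $t\downarrow0$. This gives $\mu\le0$. ∎

### B. Barrier Design for Rough Constraint Sets

We first combine the local directions in (3) into a single vector field.

**Lemma 2.** Let $\mathcal C$ be $\omega$-regular. There are constants $c,s_0\in(0,1]$ and a smooth, compactly supported field $Y$ with $\|Y\|\le1$ such that

$$z+sY(x)+\omega^{-1}(cs)\mathbb B\subset\mathcal C \tag{4}$$

whenever $x,z\in\mathcal C$, $\|x-z\|\le2s_0$ and $0\le s\le s_0$.

*Proof.* Cover $\mathcal C$ by $N$ open balls with centers $z_i$ and radii $\varepsilon_i/2$, where $w_i$ and $\varepsilon_i$ satisfy (3) at $z_i$. Take smooth functions $\chi_i\ge0$, supported in these balls, whose sum is at most one everywhere and equals one on $\mathcal C$. Set

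$$W=\max\{1,\max_i\|w_i\|\},\quad Y=\frac1W\sum_i\chi_iw_i,\quad c=\frac1{NW},\quad s_0=\min_i\frac{\varepsilon_i}6.$$

Starting from $z$, add the vectors $s\chi_i(x)w_i/W$ one at a time, leaving for last an index with $\chi_i(x)\ge1/N$. Every partial sum lies within $\varepsilon_i/2+3s_0\le\varepsilon_i$ of $z_i$, for each $i$ with $\chi_i(x)>0$. Thus (3) applies at each step with $\rho=\omega^{-1}(s\chi_i(x)/W)\le\varepsilon_i$, and every partial sum lies in $\mathcal C$. At the last step, (3) also supplies a ball of radius at least $\omega^{-1}(cs)$. ∎

In place of one BLF we use a sequence of barriers, each measuring the distance to an inward-shifted copy of $\mathcal C$.

**Construction 1.** For $k=0,1,2,\dots$, define

$$s_k=2^{-k}s_0,\qquad\rho_k=\omega^{-1}(cs_{k+1}),\qquad B_k(x)=\operatorname{dist}\big(x-s_kY(x),\mathcal C\big).$$

These objects depend only on the constraint set, and $\rho_k\le s_{k+1}$.

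**Lemma 3.** For $x\in\mathcal C$ and $k\ge0$, the following hold.

1. If $d(x)\ge s_k$, then $B_k(x)=0$.
2. If $B_k(x)\le\rho_k$, then $B_{k+1}(x)=0$ and $d(x)\ge\rho_k$.
3. $\displaystyle\int_{\rho_{k+1}}^{\rho_k}\frac{d\rho}{\omega(\rho)}\le\frac4c\,\frac{\rho_k}{s_k}$.

In particular, (1) implies $\sum_k\rho_k/s_k=\infty$.

*Proof.* Part 1 follows from $\|Y\|\le1$.

For part 2, write $x-s_kY(x)=z+e$ with $z\in\mathcal C$ and $\|e\|\le\rho_k$. Then $\|x-z\|\le2s_0$, and (4) gives

$$x-s_{k+1}Y(x)=z+s_{k+1}Y(x)+e\in\mathcal C.$$

Convexity of $\omega^{-1}$ gives $\omega^{-1}(cs_k)\ge2\rho_k$. By (4), the ball of radius $2\rho_k$ about $z+s_kY(x)=x-e$ therefore lies in $\mathcal C$. Hence $d(x)\ge\rho_k$.

Part 3 follows from $\omega(\rho_{k+1})=cs_k/4$. ∎

### C. Supervisor Design

Fix any $\lambda>0$, and fix affinely independent inputs $u_0,\dots,u_l\in U$ that span the affine hull of $U$. Define

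$$\tau_k=s_k^2\rho_k,\qquad\eta_k=s_k\tau_k.$$

The supervisor stores an integer *level* $k$. It starts in learning mode at any level $k_0$ with $s_{k_0}\le d(x_0)$, and follows three rules.

**Learning mode.** Apply $u=v(t)$ until $B_k(x)$ reaches $\rho_k/2$. Then begin a correction round.

**Correction round.** Let $\bar x$ and $\bar v$ be the values of $x$ and $v$ at the start of the round. Choose, by any fixed rule, a nearest point $z\in\mathcal C$ to $\bar x-s_kY(\bar x)$, and set

$$\nu=\frac{\bar x-s_kY(\bar x)-z}{B_k(\bar x)}.$$

Apply each of $u_0,\dots,u_l$ for time $\eta_k$, and record the state increments $\Delta_0,\dots,\Delta_l$. Let $\hat\ell$ be the affine function on the affine hull of $U$ with $\hat\ell(u_i)=\nu^T\Delta_i/\eta_k$. Then hold the input

$$\hat u=\operatorname*{arg\,min}_{u\in U}\Big\{\|u-\bar v\|_R^2+\frac{\lambda}{s_k}\hat\ell(u)\Big\} \tag{5}$$

for time $\tau_k$. If $B_k(x)\ge\rho_k/2$ at the end, begin another round. Otherwise return to learning mode.

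**Level change.** At any instant when $B_k(x)$ reaches $\rho_k$, abandon the current round, replace $k$ by $k+1$, and return to learning mode.

**Remark 2.** If $g$ is known, the probes can be omitted by taking $\hat\ell(u)=\nu^Tg(\bar x)u$. For $U=\mathbb R^m$, (5) then reads

$$\hat u=\bar v-\frac{\lambda}{2s_k}R^{-1}g^T(\bar x)\nu.$$

This is the law of [1] with the BLF gradient replaced by $\nu/s_k$.

By Lemma 3, a round can begin only within distance $s_{k_0}$ of the boundary. This layer can be made arbitrarily thin by increasing $k_0$.

### D. Safety Analysis

**Theorem 1.** Let Assumptions 1 and 2 hold, and let $\mathcal C$ be $\omega$-regular for a modulus satisfying (1).

**(a)** Suppose that $(T_0)$ holds, as it does whenever $\mathcal C$ or $\operatorname{Int}(\mathcal C)$ is controlled invariant with bounded inputs. Then, from every $x_0\in\operatorname{Int}(\mathcal C)$, the supervisor produces a safe trajectory with $u(t)\in U$. It switches finitely often on each bounded time interval. Moreover, there are constants $K$ and $k_*$, independent of $x_0$, such that with $k_1=\max\{k_0,k_*\}$,

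$$\int_{d(x(t))}^{\rho_{k_1}}\frac{d\rho}{\omega(\rho)}\le K(1+t)\qquad\text{whenever } d(x(t))<\rho_{k_1}. \tag{6}$$

**(b)** If $(T_\sigma)$ holds for some $\sigma>0$, then $k_*$ can be chosen so that the level never exceeds $k_1$. In that case $d(x(t))\ge\rho_{k_1}$ for all $t$, and the input is bounded.

**(c)** If $U$ is compact, the following are equivalent:

- the supervisor is safe from every interior state;
- $\operatorname{Int}(\mathcal C)$ is controlled invariant;
- $\mathcal C$ is controlled invariant;
- $(T_0)$ holds.

*Proof.* By Lemma 3, each level starts with $B_k=0$, and $d(x)\ge\rho_k$ for as long as it lasts. Within a level, all completed rounds have the same positive duration. Hence the closed loop is well defined and interior unless infinitely many level changes occur in finite time. We exclude this by bounding the duration of a level from below.

Assume $(T_\sigma)$ with $\sigma\ge0$. Consider a round at level $k$, and drop the index from $s_k,\rho_k,\tau_k,\eta_k$. Below, $K$ denotes constants that may depend on the system, the design data, $M$ and $\sup_t\|v(t)\|$, but not on $k$, $x_0$ or the round.

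*Step 1: the probes.* Put $\ell(u)=\nu^TF(\bar x,u)$. During probing the state stays within $K\eta$ of $\bar x$, so $|\hat\ell(u_i)-\ell(u_i)|\le K\eta$. Both functions are affine, and the barycentric coordinates of $u$ are bounded by $K(1+\|u\|)$. Hence

$$|\hat\ell(u)-\ell(u)|\le K\eta(1+\|u\|),\qquad u\in U. \tag{7}$$

In the variant of Remark 2, $\hat\ell$ differs from $\ell$ by a constant. This does not affect (5), so we may take $\hat\ell=\ell$ there.

*Step 2: the selected input.* The vector $\nu$ is a proximal normal at $z$, and $\|\bar x-z\|\le2s$. By $(T_\sigma)$, there is $u_z\in U\cap M\mathbb B$ with $\ell(u_z)\le-\sigma+Ks$. Minimality in (5) gives

$$\hat\ell(\hat u)+\frac s\lambda\|\hat u-\bar v\|_R^2\le\hat\ell(u_z)+\frac s\lambda\|u_z-\bar v\|_R^2.$$

Let $A=1+\|\hat u\|$. Since $v$ is bounded, there is a constant $\kappa>0$ with $\|\hat u-\bar v\|_R^2/\lambda\ge2\kappa A^2-K$. Using (7) and $\eta\le s$, we obtain

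$$\ell(\hat u)\le-\sigma+KsA-2\kappa sA^2. \tag{8}$$

*Step 3: growth of the barrier in one round.* Consider any instant of the round, and let $t\in[0,\tau]$ be the time for which $\hat u$ has been held. During probing, $t=0$. The speed under $\hat u$ and the Lipschitz constant of $F(\cdot,\hat u)$ are both at most $KA$. Thus $e=x-\bar x$ satisfies

$$\|e\|\le K(\eta+At),\qquad\nu^Te\le K\eta+t\,\ell(\hat u)+KAt(\eta+At).$$

Put $e'=e-s(Y(x)-Y(\bar x))$, so that $\|e'-e\|\le Ks\|e\|$. Write $\bar B=B_k(\bar x)\ge\rho/2$. Since $z\in\mathcal C$,

$$B_k(x)\le\|\bar B\nu+e'\|\le\bar B+\nu^Te'+\frac{\|e'\|^2}{2\bar B}.$$

Substitute the preceding bounds, and use $\eta\le\rho$, $\eta\le s$ and $\tau\le\tau/\rho=s^2$. This gives

$$B_k(x)-\bar B\le K\eta+t\big[\ell(\hat u)+KsA+Ks^2A^2\big].$$

Choose $k_*$ so that $Ks_k\le\kappa$ for $k\ge k_*$. Now apply (8), and note that $KA-\kappa A^2$ is bounded above. We obtain a constant $K_1>0$ such that, throughout every round at a level $k\ge k_*$,

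$$B_k(x)\le\bar B+K_1s_k\tau_k-\sigma t. \tag{9}$$

*Step 4: duration of a level.* Suppose that a level $k\ge k_*$ ends. Its last uninterrupted sequence of rounds starts with $B_k=\rho_k/2$ and ends with $B_k=\rho_k$. By (9), this sequence contains at least $\rho_k/(2K_1s_k\tau_k)$ rounds, all but the last of which are complete. The level therefore lasts at least

$$\frac{\rho_k}{2K_1s_k}-\tau_k. \tag{10}$$

We have $\sum_k\tau_k<\infty$, whereas $\sum_k\rho_k/s_k=\infty$ by Lemma 3. Thus only finitely many levels occur in bounded time, which proves safety.

If the level at time $t$ is $k>k_1$, summing (10) gives $\sum_{j=k_1}^{k-1}\rho_j/s_j\le K(1+t)$. Part 3 of Lemma 3 and $d(x(t))\ge\rho_k$ then give (6). This proves (a).

*Step 5: parts (b) and (c).* For $\sigma>0$, enlarge $k_*$ so that $K_1s_k\le\sigma$ and $K_1s_k^3<1/2$ for $k\ge k_*$. By (9), a completed round does not increase $B_k$. Every round at such a level therefore starts with $B_k=\rho_k/2$, and (9) keeps $B_k<\rho_k$ throughout the round. The level never ends. Also, (8) and $\ell(\hat u)\ge-KA$ give $A\le K/s_k$, so the input is bounded. This proves (b).

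Let $U$ be compact. Safety of the supervisor makes $\operatorname{Int}(\mathcal C)$ controlled invariant. Next, suppose that $\operatorname{Int}(\mathcal C)$ is controlled invariant, and take safe trajectories whose initial states converge to a given point of $\mathcal C$. Along a subsequence, the states converge uniformly and the inputs converge weakly on bounded intervals. Since (2) is affine in $u$ and $U$ is closed and convex, the limit is an admissible trajectory in $\mathcal C$. Hence $\mathcal C$ is controlled invariant. Lemma 1 and part (a) complete the cycle of implications. ∎

**Remark 3.** In the setting of [1, Thm. 1], $g$ has rank $n$ and $U=\mathbb R^m$. Every velocity in the unit ball is then attainable with bounded inputs, so $(T_1)$ holds for any constraint set. Part (b) recovers the uniform margin and bounded input of [1], now without knowledge of $g$. If the set in [1] is not $\omega$-regular, one may use a sublevel set of its $C^1$ BLF that has $x_0$ in its interior. That set has a $C^1$ boundary, because [1, Construction 1] excludes critical points other than the origin.

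### E. Necessity of the Osgood Condition

Fix $\mathcal C$, a compact set $U$, the matrix $g$ and an initial state $x_0$.

**Definition 2.** A *causal controller* assigns to each Lipschitz drift $f$ a measurable $U$-valued input $u_f$, defined until the resulting trajectory $x_f$ first reaches $\partial\mathcal C$. It must satisfy the following requirement: if $f'=f$ on a neighborhood of $x_f([0,t])$, then $u_{f'}=u_f$ almost everywhere on $[0,t]$. A *randomized* controller is a jointly measurable family of causal controllers indexed by a random seed.

This includes every well-posed feedback, adaptive or learning scheme based on the observed trajectory. The controller may have unlimited memory, and it may know all derivatives of the drift that exist at visited states. The supervisor of Section II-C is a causal controller.

**Theorem 2.** Let $\omega$ be a modulus violating (1), let $\epsilon\in(0,1)$, and let $U=[0,1]\times[-1,1]$. There exist a compact $\omega$-regular set $\mathcal C\subset\mathbb R^4$, a Lipschitz matrix $g$, a state $x_0\in\operatorname{Int}(\mathcal C)$ and a uniformly Lipschitz family of drifts $\mathcal F$ with the following properties.

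**(a)** For every $f\in\mathcal F$, the set $\operatorname{Int}(\mathcal C)$ is controlled invariant.

**(b)** Every causal controller reaches $\partial\mathcal C$ from $x_0$ before time $1$ for some $f\in\mathcal F$. Every randomized controller does so with probability at least $1-\epsilon$ for some $f\in\mathcal F$.

The controller may depend on $\mathcal C$, $g$, $x_0$ and $\mathcal F$.

*Proof.* The floor of our set contains a narrowing channel that closes in finite time. A crosswind pushes the state toward one wall, and the input can resist it only by descending. Small updrafts offer escape from the channel, but only a controller that knows their positions can reach them in time.

*Step 1: the set.* Replace $\omega$ by $\min\{\omega(\rho),\rho^{5/6}\}$. This is again a modulus violating (1), and regularity for it implies regularity for the original modulus.

Fix $0<\theta_0\le\min\{1/16,\epsilon/4\}$. For $0<\theta\le\theta_0$, define $\rho(\theta)$, $s(\theta)$ and $a(\theta)$ by

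$$\theta=\int_0^{\rho(\theta)}\frac{2\,d\varrho}{\omega(\varrho)},\qquad s=\omega(\rho),\qquad a=\frac\rho s.$$

This is possible because (1) fails. Extend the three functions by zero for $\theta\le0$ and by constants for $\theta\ge\theta_0$.

On $(0,\theta_0)$ we have $\rho'=s/2$. Concavity gives $0\le\rho\,\omega'(\rho)\le\omega(\rho)$, and therefore, almost everywhere on this interval,

$$a'=\frac12\Big(1-\frac{\rho\,\omega'(\rho)}{\omega(\rho)}\Big)\in\Big[0,\frac12\Big],\qquad0\le s'\le\frac s{2a}.$$

The definition of $\rho$ gives $a\le\theta/2$, and $\omega(\rho)\le\rho^{5/6}$ gives $a\ge\rho^{1/6}$. Hence, for $\theta>0$,

$$a\le\min\{\theta/2,\,1/32\},\qquad s\le a^5. \tag{11}$$

Write $x=(p,q,\theta,\xi)$, and define

$$\psi(p,\theta)=\min\Big\{s(\theta),\frac{2|p|}{a(\theta)}\Big\}\ \ (\theta>0),\qquad\psi(p,\theta)=0\ \ (\theta\le0),$$

$$\mathcal C=\{x\in[-2,2]^4:\ q\ge\psi(p,\theta)\}.$$

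A change in $p$ of size $\delta\le1$ changes $\psi$ by at most $\min\{s,2\delta/a\}\le2\omega(\delta)$. For $\delta\ge\rho$ this follows from monotonicity of $\omega$, and for $\delta\le\rho$ from concavity. Moreover, $\psi$ is continuous and $|\partial_\theta\psi|\le s/(2a)\le1$ almost everywhere in $\theta>0$. Thus $\psi$ is $1$-Lipschitz in $\theta$.

To verify (3), let $w$ be the sum of the inward unit normals of the cube faces active at $z$. Add $4e_q$, where $e_q$ is the unit vector along $q$, if $z$ lies on the floor $q=\psi$. Near each side face, $\psi$ does not depend on the coordinate normal to that face, and the floor does not meet the top face. The preceding estimates therefore give (3).

*Step 2: the systems.* For $k\ge1$, let $\theta_k=2^{-k}\theta_0$. Given phases $\mathbf c=(c_k)$ with $c_k\in[0,\theta_k)$, set

$$b_{\mathbf c}(\theta,\xi)=\sup_{k\ge1}\Big(2\theta_k^2-|\theta-\theta_k|-\operatorname{dist}(\xi,c_k+\theta_k\mathbb Z)\Big)_+. \tag{12}$$

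These functions are nonnegative and $\sqrt2$-Lipschitz. Consider

$$\dot p=-q+a(\theta)u_1,\qquad\dot q=-u_1+b_{\mathbf c}(\theta,\xi),\qquad\dot\theta=-1,\qquad\dot\xi=u_2. \tag{13}$$

The systems of the theorem are obtained by multiplying the right side of (13) by

$$\chi(x)=\min\{1,\,2-\|x\|_\infty\}.$$

They share one Lipschitz input matrix $g$, and their drifts $f_{\mathbf c}$ form a uniformly Lipschitz family $\mathcal F$. Let $f_0$ denote the drift obtained by replacing $b_{\mathbf c}$ with zero.

Inside the cube, multiplication by $\chi$ only reparametrizes time. Since $\chi$ is Lipschitz and vanishes on the faces, no face is reached in finite time. To prove (a), it therefore suffices to maintain $q>\psi$ forever under (13).

*Step 3: safety when the phases are known.* If $q>s(\theta)$, apply $u=0$. Then $q$ does not decrease and $s(\theta)$ does not increase, so $q>s\ge\psi$ forever.

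Any other state with $q>\psi$ has $\theta>0$, $q\le s$ and

$$m_\pm\triangleq\frac{aq}2\pm p>0.$$

Apply $u_1=3m_-/a^2$ until $q$ reaches $2s$. While $m_\pm>0$ and $q\le2s$, the identity $m_++m_-=aq$ and (11) give

$$0\le u_1\le\frac{6s}a\le6a^4\le1.$$

Furthermore,

$$\dot m_+=-\Big(1+\frac{a'}2\Big)q+\frac{au_1}2+\frac{ab_{\mathbf c}}2\ge-\frac{5m_+}{4a},$$

$$\dot m_-=\Big(1-\frac{a'}2\Big)q-\frac{3au_1}2+\frac{ab_{\mathbf c}}2\ge-\frac{9m_-}{2a}.$$

Thus $m_\pm$ remain positive during this phase for as long as $\theta>0$, which implies $q>\psi$.

Choose $k$ such that $\theta_k$ is at most a quarter of the initial value of $\theta$. Use $u_2$ to move $\xi$ onto the lattice $c_k+\theta_k\mathbb Z$, which takes time at most $\theta_k/2$, and hold it there.

During the later window $|\theta-\theta_k|\le\theta_k^2$, we have $b_{\mathbf c}\ge\theta_k^2$ and $a\le\theta_k$. If $q$ has not yet reached $2s$, then

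$$\dot q\ge\theta_k^2-6\theta_k^4\ge\theta_k^2/2.$$

Over the whole window, $q$ would gain at least $\theta_k^4>2\theta_k^5\ge2s$. Hence $q$ reaches $2s$ while $\theta$ is still positive. From then on, apply $u=0$. This proves (a).

*Step 4: without updrafts, every input fails.* Take

$$x_0=(0,\ s(\theta_0)/4,\ \theta_0,\ 0)$$

and use the drift $f_0$. Up to time $\theta_0$, the state remains in $[-1,1]^4$, where $\chi=1$.

The quantity $E=p+aq$ satisfies $\dot E=-(1+a')q$, regardless of the input. While the state is interior, $\theta>0$ and $q\le s$, we have $|p|<aq/2$. Therefore

$$\frac{aq}2<E<\frac{3aq}2,\qquad\dot E\le-\frac{2E}{3a},\qquad\dot\rho=-\frac\rho{2a}.$$

It follows that $E/\rho$ does not increase from its initial value $1/4$. Hence $q<2E/a\le s/2$, so $q$ cannot reach $s$ and these estimates persist.

If the boundary has not been reached earlier, then $(p,q,\theta)\to(0,0,0)$ as $t\uparrow\theta_0$. The limiting state lies on $\partial\mathcal C$. Thus every input reaches the boundary at some time $T\le\theta_0$.

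*Step 5: hiding the updrafts.* Run a given causal controller on $f_0$. Regard its coordinate $\xi$ as a function of $\theta=\theta_0-t$, extended as a constant after time $T$. This function is $1$-Lipschitz, so

$$|\theta-\theta_k|+\operatorname{dist}\big(\xi(\theta),c_k+\theta_k\mathbb Z\big)\ge\operatorname{dist}\big(\xi(\theta_k),c_k+\theta_k\mathbb Z\big).$$

Suppose that the right side exceeds $2\theta_k^2$ for every $k$. Then each term of (12) vanishes near the trajectory. For $t<T$, only finitely many terms have support near $x_{f_0}([0,t])$, so $f_{\mathbf c}=f_0$ on a neighborhood of that set. By Definition 2 and uniqueness of solutions, the controller follows the same trajectory under $f_{\mathbf c}$. It therefore reaches $\partial\mathcal C$ at time $T$.

Now choose the phases $c_k$ independently and uniformly. The required inequality fails at index $k$ with probability at most $4\theta_k$. It thus holds at all indices with probability at least

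$$1-\sum_{k\ge1}4\theta_k=1-4\theta_0\ge1-\epsilon.$$

In particular, a defeating phase sequence exists. For a randomized controller, apply this estimate to each seed. Fubini's theorem then gives a fixed $\mathbf c$ for which the boundary is reached with probability at least $1-\epsilon$. ∎

Theorems 1 and 2 together give the threshold.

**Corollary 1.** A modulus $\omega$ satisfies (1) if and only if the following holds in all dimensions. For every compact $\omega$-regular set $\mathcal C$, compact convex set $U$, Lipschitz matrix $g$ and state $x_0\in\operatorname{Int}(\mathcal C)$, there is one causal controller that is safe for all Lipschitz drifts under which $\operatorname{Int}(\mathcal C)$ is controlled invariant.

**Remark 4.** The threshold concerns the class of all $\omega$-regular sets. An individual rougher set may still admit such a controller. Also, failure in Theorem 2 means contact with the boundary; we do not claim that the state must cross it.

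## III. ILLUSTRATIVE EXAMPLES

**Example 1 (A continuous law cannot suffice).** The following obstruction is of a familiar topological kind [17]. Consider

$$\mathcal C=\{x\in[-1,1]\times[-2,2]:\ x_1\le|x_2|\},\qquad\dot x_1=1-x_1,\quad\dot x_2=u,\quad|u|\le2.$$

This polygon is controlled invariant: if $|x_2|<1$, increase $|x_2|$ at speed $2$ until it equals $1$, and then apply $u=0$. Its boundary is Lipschitz, so Theorem 1 applies.

Suppose that a controller is safe from every interior state, and that its trajectories depend continuously on the initial state. Since $x_1(1)>1-2/e>0$, safety forces $x_2(1)\ne0$. The interior is connected, so the sign of $x_2(1)$ is the same for all initial states. But trajectories from $(1/2,1)$ and $(1/2,-1)$ have $x_1>0$ throughout, and must therefore keep opposite signs of $x_2$. This is a contradiction. Hence no BLF makes a locally Lipschitz law of the form in [1] safe on this set.

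**Example 2 (Robot manipulator).** Consider the Euler–Lagrange system simulated in [1],

$$M(q)\ddot q+C_m(q,\dot q)\dot q+G(q)+F_d(\dot q)=u,$$

with constraints $|q_i|\le a$ and $|\dot q_i|\le a$. It has four states and two inputs, so $gR^{-1}g^T$ is singular. The box is not controlled invariant either, since states with $q_i=a$ and $\dot q_i>0$ leave it at once. For $\gamma>0$, take instead the usual high-order barrier set [16]

$$\mathcal C_\gamma=\{(q,\dot q):\ |q_i|\le a,\ |\dot q_i|\le a,\ |q_i+\dot q_i/\gamma|\le a\ \text{ for all } i\}.$$

Under $\ddot q=-\gamma\dot q$, the velocity decays, $q+\dot q/\gamma$ is constant, and $q$ moves along a segment toward that constant. Thus the polytope $\mathcal C_\gamma$ is controlled invariant whenever $U$ contains the bounded set of torques that produce this motion. In particular, this holds for $U=\mathbb R^2$.

Theorem 1 then guarantees safety without knowledge of $M$, $C_m$, $G$ or $F_d$. Every state in the open box lies in $\operatorname{Int}(\mathcal C_\gamma)$ for sufficiently large $\gamma$.

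## IV. CONCLUSIONS AND FUTURE WORK

For Lipschitz control-affine systems with exact state measurements, controlled invariance with bounded inputs can replace a backup controller on every compact set whose boundary modulus satisfies Osgood's condition. The supervisor needs neither the drift nor the input matrix, and it respects convex actuation constraints. For every modulus that fails the condition, there is a set on which knowledge of the drift cannot be replaced by learning along the trajectory.

These results concern safety, and they do not assert convergence or optimality of the learned policy. Without a strict inward margin, the state may approach the boundary asymptotically and the switching rate may grow without bound. Measurement noise and limited switching rates are natural next questions. It also remains open whether the impossibility result holds in dimensions two and three.

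## REFERENCES

[1] S. Bandyopadhyay and S. Bhasin, "Safe reinforcement learning control for continuous-time nonlinear systems without a backup controller," arXiv:2209.08922, 2022.

[2] S. Bhasin, R. Kamalapurkar, M. Johnson, K. G. Vamvoudakis, F. L. Lewis, and W. E. Dixon, "A novel actor–critic–identifier architecture for approximate optimal control of uncertain nonlinear systems," *Automatica*, vol. 49, 2013.

[3] S. Bandyopadhyay and S. Bhasin, "Lagrangian-based online safe reinforcement learning for state-constrained systems," *Automatica*, 2025.

[4] M. H. Cohen and C. Belta, "Safe exploration in model-based reinforcement learning using control barrier functions," *Automatica*, vol. 147, 2023.

[5] X. Wang, H. Zhang, S. Wang, W. Xiao, and M. Guay, "Safe learning control with optimality and stability guarantees," arXiv:2501.15373, 2025.

[6] Z. Shangguan, W. Xiao, Q. Li, B. Yang, and X. Guan, "Synthesizing safety in infinite-horizon optimal control for disturbed high-relative-degree systems via barrier-regulating auxiliary variables," arXiv:2604.09004, 2026.

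[7] L. Lanza, J. Köhler, D. Dennstädt, T. Berger, and K. Worthmann, "A model-free approach to control barrier functions using funnel control," arXiv:2505.17887, 2025.

[8] L. Lanza, J. Köhler, D. Dennstädt, T. Berger, and K. Worthmann, "A model-free approach to control barrier functions for higher-order systems," arXiv:2606.04790, 2026.

[9] P. Mestres and J. Cortés, "Converse theorems for certificates of safety and stability," arXiv:2406.14823, 2024.

[10] N. N. Krasovskii and A. I. Subbotin, *Game-Theoretical Control Problems*. Springer, 1988.

[11] F. H. Clarke, Yu. S. Ledyaev, R. J. Stern, and P. R. Wolenski, *Nonsmooth Analysis and Control Theory*. Springer, 1998.

[12] F. H. Clarke, Yu. S. Ledyaev, and R. J. Stern, "Complements, approximations, smoothings and invariance properties," *J. Convex Anal.*, vol. 4, no. 2, pp. 189–219, 1997.

[13] H. M. Soner, "Optimal control with state-space constraint I," *SIAM J. Control Optim.*, vol. 24, 1986.

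[14] J. M. Ball and A. Zarnescu, "Partial regularity and smooth topology-preserving approximations of rough domains," *Calc. Var. Partial Differential Equations*, vol. 56, 2017.

[15] M. Ornik, S. Carr, A. Israel, and U. Topcu, "Control-oriented learning on the fly," *IEEE Trans. Autom. Control*, vol. 65, 2020.

[16] W. Xiao and C. Belta, "High-order control barrier functions," *IEEE Trans. Autom. Control*, vol. 67, 2022.

[17] E. D. Sontag, "Stability and stabilization: Discontinuities and the effect of disturbances," in *Nonlinear Analysis, Differential Equations and Control*. Kluwer, 1999.
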